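# The Round Complexity of Fair Over-the-Air Federated Learning with Unknown Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air computation lets all agents transmit at once, but each signal is scaled by an unknown channel coefficient. We determine how many rounds minmax federated learning needs when these coefficients vary arbitrarily in $[1,\kappa]$ and are never estimated. For smooth convex costs, we give an algorithm that reaches accuracy $\varepsilon$ in $\tilde O(\sqrt\kappa/\varepsilon)$ rounds in any dimension, improving on the subgradient rate $1/\varepsilon^2$. We also prove a matching lower bound for all deterministic first-order protocols, including those with unlimited memory. In dimension $m$, with sufficiently many agents and $\kappa\ge\varepsilon^{-c}$ for any fixed $c>0$, the optimal number of rounds is $\min\{m,\sqrt\kappa/\varepsilon,1/\varepsilon^2\}$ up to logarithmic factors.

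## I. INTRODUCTION

Consider $N$ agents, indexed by $V=\{1,\dots,N\}$, that train a common model with the help of a central unit. Agent $i$ uses its private data to form a cost $g_i(\theta)$ for the model parameter $\theta\in\Theta\subset\mathbb R^m$. When the data are heterogeneous, a parameter with a small average cost can serve some agents badly. A fair alternative [1] is to solve

$$\alpha^*=\min_{\theta\in\Theta}\max_{i\in V}g_i(\theta).\tag{1}$$

In a large wireless network, it is attractive to let the agents transmit simultaneously. The central unit then receives a sum of their messages, weighted by the channel coefficients. Most learning schemes use channel knowledge to compensate for these weights [2], [3], or to control the bias they cause [4]. Oksuz, Molinari, Sprekeler and Raisch [5] showed that (1) can be solved without compensation. Their algorithm, FedFAir, converges almost surely if the coefficients are independent and its penalty weights exceed a threshold set by the channel statistics. They give no rate, which leaves open how much communication it costs to remain ignorant of the channel.

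There are two benchmarks. Subgradient methods need order $1/\varepsilon^2$ rounds for accuracy $\varepsilon$. If weighted sums of gradients are received exactly, smoothing and mirror-prox need $\tilde O(1/\varepsilon)$ rounds [6], [7]. For linear costs and exact sums, Karmarkar, O'Carroll and Sidford [8] recently obtained $\tilde O(\varepsilon^{-2/3})$, matching the lower bound of Kornowski and Shamir [9]. The analyses of these faster methods rely on the weights arriving as they were sent.

In this paper, every weight may be distorted by a different unknown factor in $[1,\kappa]$ in every round. We prove two results.

- $\tilde O(\sqrt\kappa/\varepsilon)$ rounds suffice for every channel sequence (Theorem 1). Each round uses one vector and one scalar transmission, whatever the value of $N$.
- No deterministic first-order protocol does better in high dimension when $\varepsilon^{-c}\le\kappa\le\varepsilon^{-2}$, even for linear costs (Theorem 2).

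Thus, for $\kappa=\varepsilon^{-a}$ with $0<a\le2$, the optimal exponent of $1/\varepsilon$ is $1+a/2$. As $a\to0$ it tends to $1$, whereas linear costs on a perfect channel have exponent $2/3$. To our knowledge, both bounds are new.

The algorithm combines multiplicative reweighting of constraints [10], [11] with a Gaussian version of the center-of-gravity method [12]. Log-concave centroids were used in learning in [13]. Treating a few leading directions separately from the rest is an idea found in [8], [14], [15]. The lower bound uses a resisting oracle [12], the telescoping columns of [9], and vertex rounding in the spirit of [16]. Its main new ingredient is a multiscale scheme in which the channel hides most agents behind a few amplified ones.

Section II describes the model and Section III the algorithm. Section IV proves the upper bound, Section V proves the lower bound, and Section VI concludes.

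## II. PROBLEM SETUP

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Products, signs, floors and inequalities of vectors in $\mathbb R^N$ are taken entrywise. The indicator vector of $S\subset V$ is $\mathbf 1_S$, and $\mathbf 1=\mathbf 1_V$. The notation $\tilde O$ hides powers of $\log N$, $\log\kappa$ and $\log(1/\varepsilon)$.

### A. Minmax Reformulation

Let $\theta^*$ solve (1). A point $\theta\in\Theta$ is an *$\varepsilon$-solution* if $\max_i g_i(\theta)\le\alpha^*+\varepsilon$. As in [5], we use the epigraph constraints $g_i(\theta)\le\alpha$. For a trial level $\alpha$, the excess cost of agent $i$ is

$$\bar g_i(\theta)=\max\{g_i(\theta)-\alpha-\varepsilon,\,0\}.$$

### B. Over-the-Air Communication Model

We use the noiseless multiple access model of [5]. If the agents transmit $s_i(k)$ in round $k$, the central unit receives

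$$s^{\rm rec}(k)=\sum_{i\in V}\lambda_i(k)s_i(k).\tag{2}$$

The coefficients $\lambda_i(k)$ are positive, unknown, and constant within a round. Broadcasts are error free.

In round $k$ of a *first-order protocol*, the central unit broadcasts a point $\theta(k)\in\mathbb R^m$. Agent $i$ then transmits $w_i(k)\nabla g_i(\theta(k))$, with a weight $w_i(k)\in\mathbb R$, and at most two scalars. All points, weights and scalars, and the final output in $\Theta$, are arbitrary deterministic functions of the signals received and the cost values $g_j(\theta(t))$ evaluated so far.

This definition shares all cost values with everyone for free, which strengthens the lower bound. It covers FedFAir, whose received signals are equivalent to those above. For $\lambda_i(k)\equiv1$, it covers the matrix-vector algorithms of [8], [9]. Our own algorithm needs no sharing: each agent uses only its own cost and the broadcasts. Throughout, we count rounds and do not charge for computation.

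## III. FAIR OVER-THE-AIR CUTTING-PLANE (FairCut) ALGORITHM

The constants $R,G,H,\kappa$ below are specified in Assumptions 1–3. Fix $0<\varepsilon\le GR$ and $\theta_0\in\Theta$, and set

$$\Gamma=2+\frac{\sqrt\kappa\,GR+HR^2}{\varepsilon},\qquad T=\lceil C_0\Gamma\log\Gamma\rceil,\qquad L=\Big\lceil\frac{GR}{\varepsilon}\Big\rceil,\qquad E=\lceil\log 2N\rceil,$$

where $C_0$ is a large absolute constant. Let $\gamma$ be the Gaussian measure with mean $\theta_0$ and covariance $\sigma^2I$, where $\sigma=2R/\sqrt T$. For an open convex set $K$ that meets $\Theta$, define

$$\psi_K(y)=\log\int_K e^{\langle y,x\rangle}d\gamma(x),\qquad I_K(x)=\sup_y\{\langle y,x\rangle-\psi_K(y)\}.$$

The *center* of $K$ is $\operatorname{cen}(K)=\arg\min_{x\in\Theta}I_K(x)$. It equals the Gaussian centroid of $K$ whenever that centroid lies in $\Theta$.

**Algorithm 1: FairCut at level $\alpha$**

1. Each agent sets $p_i=1$. The central unit sets $W=N$.
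2. Run $E$ epochs. In each, reset $K=\mathbb R^m$ and repeat the following until $L$ points have been accepted in that epoch.
   - The central unit broadcasts $\theta=\operatorname{cen}(K)$ and receives
   $$g^{\rm rec}=\sum_i\lambda_ip_i\,\bar g_i(\theta),\qquad u^{\rm rec}=\sum_{i:\,\bar g_i(\theta)>0}\lambda_ip_i\nabla g_i(\theta).$$
   - If $g^{\rm rec}\le\varepsilon W$, it announces that $\theta$ is *accepted*. The updates are
   $$W\leftarrow\Big(1+\frac{\varepsilon}{GR}\Big)W,\qquad p_i\leftarrow\Big(1+\frac{\bar g_i(\theta)}{GR}\Big)p_i .$$
   - Otherwise, it *cuts*: $K\leftarrow K\cap\{x:\langle u^{\rm rec},x-\theta\rangle<0\}$. If $K\cap\Theta=\emptyset$, or if this is the $T$-th cut of the epoch, it stops and reports failure.
3. The central unit broadcasts the mean $\bar\theta$ of all accepted points. Each agent with $g_i(\bar\theta)>\alpha+5\varepsilon$ transmits $1$. If $0$ is received, the output is $\bar\theta$. Otherwise, failure is reported.

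The penalties $p_i$ never decrease, and their total is controlled by $W$. Consequently, the normalized cuts of an epoch stay close to a single ellipsoid, however the channel behaves. The central unit does not know this ellipsoid, but its existence limits the number of cuts.

The analysis uses the following assumptions.

**Assumption 1.** The set $\Theta$ is nonempty, convex and compact, with diameter at most $R$.

**Assumption 2.** Each $g_i$ is convex on $\mathbb R^m$ with an $H$-Lipschitz gradient, and $\|\nabla g_i\|\le G$ on $\Theta$. An interval of length $B\ge GR$ containing $\alpha^*$ is known.

**Assumption 3.** The coefficients satisfy $1\le\lambda_i(k)\le\kappa$. They may depend arbitrarily on the data and on the run of the algorithm.

Any known positive bounds on the coefficients reduce to Assumption 3 by rescaling. Remark 1 treats random fading without such bounds.

## IV. CONVERGENCE PROPERTIES

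Three published facts are needed.

**Lemma 1** (a case of [17, Thm. 3.6]). For a nonempty open convex set $K$, the map $\nabla\psi_K$ is a homeomorphism from $\mathbb R^m$ onto $K$.

It follows that $I_K$ is differentiable and strictly convex on $K$, with $\nabla I_K=(\nabla\psi_K)^{-1}$. Outside $K$ we have $I_K=\infty$, as is seen by letting $y$ grow along a separating direction. Since $I_K$ is lower semicontinuous, $\operatorname{cen}(K)$ is well defined and lies in $K\cap\Theta$.

**Lemma 2** ([18, Lem. 5.12]). A closed halfspace containing the mean of a log-concave density has probability at least $1/e$.

**Lemma 3** ([19, Thm. 2.1.5]). If $g$ is convex on $\mathbb R^m$ with an $H$-Lipschitz gradient, then for all $x,x'$,
$$\|\nabla g(x)-\nabla g(x')\|^2\le2H\big(g(x')-g(x)-\langle\nabla g(x),x'-x\rangle\big).$$

The next lemma bounds the number of cuts independently of the dimension.

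**Lemma 4.** Let $K_0=\mathbb R^m$, $x_k=\operatorname{cen}(K_{k-1})$ and $K_k=K_{k-1}\cap\{x:\langle u_k,x-x_k\rangle<0\}$. Let $\Sigma\succeq0$ satisfy $R^2\operatorname{tr}\Sigma\le4\Gamma^2$. Then the conditions

$$\langle u_k,x_k-\theta^*\rangle=1,\qquad u_k=e_k+f_k,\qquad e_ke_k^T\preceq\Sigma,\qquad R^2\|f_k\|^2\le2\Gamma\tag{3}$$

cannot hold for all $k=1,\dots,T$.

*Proof.* Suppose that they do. We bound $I_{K_T}(\theta^*)$ from both sides.

Let $y=\nabla I_{K_{k-1}}(x_k)$. Optimality of $x_k$ gives $\langle y,x-x_k\rangle\ge0$ for $x\in\Theta$. The probability measure on $K_{k-1}$ proportional to $e^{\langle y,x\rangle}d\gamma$ is log-concave and has mean $x_k$. By Lemma 2,
$$\psi_{K_k}(y)\le\psi_{K_{k-1}}(y)+\log(1-1/e).$$
Hence, for $x\in\Theta$,
$$I_{K_k}(x)\ge\langle y,x_k\rangle-\psi_{K_k}(y)\ge I_{K_{k-1}}(x_k)+0.45 .$$
Since $I_{K_0}\ge0$, induction gives $I_{K_T}(\theta^*)\ge0.45\,T$.

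For the other direction, let $Z=\{z:|\langle u_k,z\rangle|<1\text{ for all }k\le T\}$ and $\gamma_0=\mathcal N(0,\sigma^2I)$. By (3), $\theta^*+Z\subset K_T$. Since $Z=-Z$, a change of variables and Jensen's inequality give
$$\psi_{K_T}(y)\ge\langle y,\theta^*\rangle-\frac{\|\theta^*-\theta_0\|^2}{2\sigma^2}+\log\gamma_0(Z)\quad\text{for all }y.$$
Therefore $I_{K_T}(\theta^*)\le T/8-\log\gamma_0(Z)$.

Put $d=\lceil2\Gamma\rceil$, and let $P$ project onto the leading $\min\{d,m\}$ eigenvectors of $\Sigma$. All remaining eigenvalues are at most $\operatorname{tr}\Sigma/d\le d/R^2$. Thus
$$\|u_k\|\le 2d/R,\qquad\|(I-P)u_k\|\le2\sqrt d/R.$$

Draw $z\sim\gamma_0$. Each $\langle u_k,(I-P)z\rangle$ has variance at most $16d/T$. For large $C_0$, all of them are below $1/2$ in absolute value with probability at least $1-2Te^{-T/(128d)}\ge1/2$.

Independently, with probability at least $(3d)^{-d}$, every coordinate of $Pz$ in the eigenbasis is at most $\sigma/d$ in absolute value. In that case $|\langle u_k,Pz\rangle|\le4\sqrt{d/T}\le1/2$ for all $k$. Hence $\gamma_0(Z)\ge\frac12(3d)^{-d}$, and
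$$0.45\,T\le T/8+\log2+d\log(3d).$$
This is false when $C_0$ is large enough. ∎

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 succeeds at every level $\alpha\ge\alpha^*$. Combined with bisection on $\alpha$, it returns a $6\varepsilon$-solution in
$$O\big(\Gamma\,\log\Gamma\,\log(2N)\,\log(2B/\varepsilon)\big)$$
rounds.

*Proof.* Let $\alpha\ge\alpha^*$. Then $0\le\bar g_i\le GR$ on $\Theta$. At an accepted point, $\lambda_i\ge1$ gives $\sum_ip_i\bar g_i(\theta)\le\varepsilon W$. By induction,

$$\sum_ip_i\le W\tag{4}$$

throughout the run.

Fix an epoch, and let $W_0$ be the value of $W$ at its start. Within the epoch, $W_0\le W\le e^2W_0<8W_0$. Let $\hat p_i$ be the last value of $p_i$ in the epoch. Then $p_i\le\hat p_i$ throughout the epoch and $\sum_i\hat p_i\le8W_0$. With $a_i=\nabla g_i(\theta^*)$, define
$$\Sigma=\frac{\kappa}{4\varepsilon^2W_0}\sum_i\hat p_i\,a_ia_i^T .$$
This matrix satisfies $R^2\operatorname{tr}\Sigma\le2\kappa G^2R^2/\varepsilon^2\le4\Gamma^2$.

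Consider a cut at $\theta$. Let $q_i=\lambda_ip_i$ if $\bar g_i(\theta)>0$, and $q_i=0$ otherwise. Put $q=\sum_iq_i$ and
$$D=\sum_iq_i\big(g_i(\theta^*)-g_i(\theta)-\langle\nabla g_i(\theta),\theta^*-\theta\rangle\big)\ge0 .$$
When $q_i>0$, we have $g_i(\theta)-g_i(\theta^*)\ge\bar g_i(\theta)+\varepsilon$. Consequently,

$$\Delta:=\langle u^{\rm rec},\theta-\theta^*\rangle\ge g^{\rm rec}+\varepsilon q+D>\varepsilon W_0+\varepsilon q+D.\tag{5}$$

In particular, $\theta^*$ is never cut off. Moreover, $\Delta^2\ge4\varepsilon^2W_0q$ and $\Delta^2\ge4\varepsilon qD$.

Write $u^{\rm rec}/\Delta=e+f$, where $e=\Delta^{-1}\sum_iq_ia_i$. Cauchy–Schwarz and $q_i\le\kappa\hat p_i$ give, for every $z$,
$$\langle e,z\rangle^2\le\frac{q}{\Delta^2}\sum_iq_i\langle a_i,z\rangle^2\le z^T\Sigma z .$$
Cauchy–Schwarz and Lemma 3 give
$$\|f\|^2\le\frac q{\Delta^2}\sum_iq_i\|\nabla g_i(\theta)-a_i\|^2\le\frac{2HqD}{\Delta^2}\le\frac H{2\varepsilon}.$$
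Thus all cuts of the epoch satisfy (3) with the same $\Sigma$. By Lemma 4, there is no $T$-th cut, so every epoch is completed.

Next, use $\log(1+x)\ge x/2$ on $[0,1]$ together with (4). At the end of the run,
$$\frac1{2GR}\sum_{\theta\text{ accepted}}\bar g_i(\theta)\le\log p_i\le\log N+\frac{EL\varepsilon}{GR}\le\frac{2EL\varepsilon}{GR}.$$
The mean of $\bar g_i$ over the $EL$ accepted points is therefore at most $4\varepsilon$. By convexity, $g_i(\bar\theta)\le\alpha+5\varepsilon$ for every $i$, and the algorithm succeeds.

At any level, a run takes at most $E(L+T)+1$ rounds. Failure proves $\alpha<\alpha^*$, while success provides a point whose costs are all at most $\alpha+5\varepsilon$. Run the algorithm at the upper end of the known interval, and then bisect until the interval has length at most $\varepsilon$. Its lower end never exceeds $\alpha^*$, so the last successful run returns a $6\varepsilon$-solution. ∎

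**Remark 1 (random fading).** The condition $\lambda_i\ge1$ was used only for (4). Suppose instead that each coefficient is positive and, given the past, is at least $1$ with probability at least $1/2$. Broadcast each point up to $r$ times, cut as soon as $g^{\rm rec}>\varepsilon W/4$, and accept if this never happens.

If $\sum_ip_i\bar g_i>\varepsilon W$, then in each repetition the agents with $\lambda_i\ge1$ carry at least a quarter of this sum with probability at least $1/3$. So a point breaks (4) with probability at most $(2/3)^r$. The remaining argument holds with $4\kappa$ in place of $\kappa$.

For Rayleigh coefficients that are independent over time and have unknown medians in $[1,\kappa_0]$, all coefficients in $k$ rounds are at most $\kappa_0\sqrt{\log_2(Nk/\delta)}$ with probability at least $1-\delta$. For fixed $G,H,R,B$, a total of $\tilde O(\sqrt{\kappa_0}/\varepsilon)$ rounds therefore suffices with high probability.

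## V. A WORST-CASE EXAMPLE

**Theorem 2.** For every $c\in(0,1]$ there are constants $C,n_0$ with the following property. Let $n=2^J\ge n_0$ with $J$ an integer, $n^c\le\kappa\le n$, $m\ge2n$ and $N=n^{40J+60}$. Let $\Theta$ be the unit ball. For every first-order protocol with fewer than $n$ rounds, there are linear costs $g_i(\theta)=\langle a_i,\theta\rangle$ with $\|a_i\|\le1$, and coefficients in $[1,\kappa]$, for which the output $\hat\theta$ satisfies

$$\max_ig_i(\hat\theta)\ \ge\ \frac1N\sum_ig_i(\hat\theta)\ \ge\ \alpha^*+\frac{\sqrt\kappa}{n\,J^{C}} .$$

Note that $\log N=O(\log^2n)$, so factors of $\log N$ are polylogarithmic in $n$.

We build the matrix with rows $a_i$ one column at a time. The unscaled columns $c_1,\dots,c_n\in\mathbb R^N$ will have three properties:

- Their sum is at most $-\frac34\mathbf 1$, so a good parameter exists.
- All but the last have mean almost zero, so the last column is indispensable.
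- Each is orthogonal to the distorted weights of all earlier rounds, so it was invisible in those rounds.

To obtain the third property, we give an opposite sign to about a $1/\kappa$ fraction of the agents and let the channel amplify them.

Throughout this section, $n$ is large in terms of $c$. Set
$$\nu=2/\kappa,\qquad Q=12J,\qquad M=n^{20},\qquad M_\ell=M^{2\ell+3}\quad(-1\le\ell\le J),$$
so that $N=M_J$. We pad the protocol to $n-1$ rounds and extend it arbitrarily to transcripts on which it is undefined.

### A. Hiding One Vector

**Lemma 5.** Given $\mu\in(0,1)$ and at most $n^3$ vectors in $\mathbb R^N$, there is a finitely supported random vector $y\in[0,1]^N$ with $\mathbb E y=\mu\mathbf 1$ such that $y-\mu\mathbf 1$ is orthogonal to the given vectors and $y$ has at most $n^3$ noninteger entries.

*Proof.* The orthogonality conditions define a polytope in $[0,1]^N$ containing $\mu\mathbf 1$. Its vertices have at most $n^3$ noninteger entries. Write $\mu\mathbf 1$ as a convex combination of them. ∎

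Let $w_t\in\mathbb R^N$ be the weights of round $t$. Let $\operatorname{Top}_t(k)$ be the $k$ agents with the largest $|w_t(i)|$, with ties broken by index. Define
$$\omega_t=\sum_{i\notin\operatorname{Top}_t(n^3)}|w_t(i)| .$$
For $2n^3\le k\le N$,

$$|w_t(i)|\le2\omega_t/k\qquad\text{if }i\notin\operatorname{Top}_t(k).\tag{6}$$

When round $t$ begins, we give it the tentative coefficients $\lambda_t=3\cdot\mathbf 1$. These will be revised later. We write $z_t=\lambda_tw_t$ for the current distorted weights.

During the construction, $O(n)$ vectors are *recorded*. Each round has a list $\mathcal P_t$ of *protected* vectors: once $f$ is in this list, no revision may change $\langle\lambda_t,f\rangle$. The list contains:

1. the two vectors of scalars transmitted in round $t$;
2. $w_th$, for every vector $h$ recorded so far;
3. for every $h$ recorded before round $t$ and every $-1\le\ell<J$, the positive and negative parts of $w_th$, restricted to $V\setminus\operatorname{Top}_t(MM_\ell)$.

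Thus $|\mathcal P_t|=O(nJ)$.

**The operation $\operatorname{Hide}(h,\mathcal B,\ell)$.** Here $\mathcal B$ is a set of rounds that have begun, $-1\le\ell<J$, and $h$ was recorded before all rounds in $\mathcal B$. Put
$$\mathcal H=\bigcup_{t\in\mathcal B}\operatorname{Top}_t(M_\ell),\qquad\mathcal S=\bigcup_{t\in\mathcal B}\operatorname{Top}_t(MM_\ell).$$
For $t\in\mathcal B$, define
$$V_t^\pm=\{i\notin\operatorname{Top}_t(MM_\ell):\pm w_t(i)h(i)>0\},$$
$$U_t^\pm=\sum_{V_t^\pm}|w_th|,\qquad D_t^\pm=\sum_{V_t^\pm\setminus\mathcal S}\lambda_t|w_th|,\qquad\beta_t^\pm=\frac{D_t^\pm}{Q(1-\nu)U_t^\pm},$$
with $0/0=0$. Use Lemma 5, with $\mu=\nu$, to draw $y$ such that $y-\nu\mathbf 1$ is orthogonal to

- (i) $f\mathbf 1_{V_t^\pm}$, for $t\in\mathcal B$ and $f\in\mathcal P_t\cup\{w_th\mathbf 1_{\mathcal S^c}\}$;
- (ii) $h\mathbf 1_{\mathcal H^c}$, and $z_th\mathbf 1_{\mathcal H^c}$ for every round $t$ so far.

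These are $O(n^2J)\le n^3$ conditions. For each $t\in\mathcal B$, add $\beta_t^\pm(y(i)-\nu)/\nu$ to $\lambda_t(i)$ for $i\in V_t^\pm$. Then record and return

$$h'=h\mathbf 1_{\mathcal S^c}+Q\,h\mathbf 1_{\mathcal H^c}(\nu\mathbf 1-\lfloor y\rfloor).\tag{7}$$

By (i), the revision respects all protected vectors.

Call a vector $f$ *negligible for $t$* if $|\langle z_t,f\rangle|\le n^{-10}\omega_t$.

**Lemma 6.** Suppose that $\|h\|_\infty\le n$ and all current coefficients lie in $[1,\kappa]$. Then Hide changes each coefficient by an amount in $[-6/Q,\,6/(Q\nu)]$. After the operation:

- (a) $h'$ is negligible for every $t\in\mathcal B$;
- (b) $h'-h$ is negligible for every round $t\notin\mathcal B$ so far such that $h$ vanishes on $\operatorname{Top}_t(M_{\ell+1})$;
- (c) $|\langle\mathbf 1,h'-h\rangle|\le n^{-10}N$.

*Proof.* By item 3 of the protected list, $D_t^\pm\le\sum_{V_t^\pm}\lambda_t|w_th|=3U_t^\pm$. Hence $0\le\beta_t^\pm\le6/Q$, which bounds the revision. Below we use $\kappa,Q,1/\nu\le n$.

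(a) By (i), the first term of (7) contributes $D_t^+-D_t^-$ to $\langle z_t,h'\rangle$, both before and after the revision.

Now pair the second term of (7) with the old $z_t$. By (ii), the result would be zero with $y$ in place of $\lfloor y\rfloor$. At most $n^3$ entries differ, so by (6) its absolute value is at most $2n^6\omega_t/M$.

Pairing the second term with the change in $z_t$ gives
$$-\sum_\pm\pm\frac{Q\beta_t^\pm}{\nu}\sum_{i\in V_t^\pm}|w_t(i)h(i)|\;\big[\mathbf 1_{\mathcal H^c}(i)\,(y(i)-\nu)(\lfloor y(i)\rfloor-\nu)\big].$$
For $i\notin\mathcal H$ with $y(i)\in\{0,1\}$, the bracket equals $\nu(1-\nu)+(1-2\nu)(y(i)-\nu)$. If this held for every $i$, the expression would equal $-(D_t^+-D_t^-)$, by (i) with $f=w_th$. There are at most $n^3+nM_\ell$ exceptions in the sums. Each changes the bracket by at most $2$ and has $|w_t(i)|\le2\omega_t/(MM_\ell)$. Their total effect is at most $48n^3\omega_t/M$. Adding the three contributions proves (a).

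(b), (c) Write
$$h'-h=-h\mathbf 1_{\mathcal S}+Qh\mathbf 1_{\mathcal H^c}(\nu\mathbf 1-y)+Qh\mathbf 1_{\mathcal H^c}(y-\lfloor y\rfloor).$$
The middle term is orthogonal to $\mathbf 1$ and to $z_t$ for $t\notin\mathcal B$. The other two terms have total $\ell_1$ norm at most $2n^2MM_\ell=2n^2M_{\ell+1}/M$, and they vanish wherever $h$ does. Now (b) follows from (6), and (c) from $N\ge M_{\ell+1}$. ∎

Since $h$ and $h'$ are recorded, these conclusions survive all later revisions.

### B. The Instance

For $1\le s\le n$, let $2^{j(s)}$ be the largest power of two dividing $s$. Put $s^\pm=s\pm2^{j(s)}$ and
$$\mathcal B_s=\{s^-+1,\dots,s\},\qquad\mathcal E_s=\{u:u^+=s\}=\{s-2^k:0\le k<j(s)\}.$$
The blocks $\mathcal B_u$ with $u\in\mathcal E_s$ partition $\mathcal B_s\setminus\{s\}$. The *chain* of $s$ consists of the positive numbers among $s,s^-,(s^-)^-,\dots$

Let $b=\lfloor\frac12\log_2(1/\nu)\rfloor$, so that $b\ge cJ/3$. The *band* of $s<n$ is $\lfloor j(s)/b\rfloor$. Two steps lie in the same *cell* if they have the same band $r$ and the same value of $\lfloor s/2^{(r+1)b}\rfloor$. A cell has at most $2^b\le\nu^{-1/2}$ steps. There are at most $4/c$ bands. The elements of a chain in a given band are consecutive in the chain and lie in one cell. Finally, put $k_0=\lceil3/c\rceil$.

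The costs will be given by

$$a_i=\zeta\sum_{s=1}^nc_s(i)\,v_s,\qquad\zeta=\frac1{J^{C_1}\sqrt{\nu n}},\tag{8}$$

with orthonormal vectors $v_s$ and a constant $C_1$ that depends only on $c$.

Record $\rho_0=\mathbf 1$. For $s=1,\dots,n$, carry out the following step.

1. Obtain $\theta(s)$ from the protocol, where $\theta(n)=\hat\theta$. Choose a unit vector $v_s$ orthogonal to $\theta(1),\dots,\theta(s)$ and $v_1,\dots,v_{s-1}$. If $s<n$, report the cost values $\zeta\sum_{u<s}c_u(i)\langle v_u,\theta(s)\rangle$, and obtain $w_s$ and the transmitted scalars.

2. For each $u\in\mathcal E_s$, compute $\tau_u'=\operatorname{Hide}(\tau_u,\{t:u<t<s\},\,j(u)-1)$.

3. If $s=n$, put $\pi_n=\tau_n=\rho_n=0$. Otherwise, compute $\pi_s=\operatorname{Hide}(\rho_{s^-},\mathcal B_s,j(s))$, and write $y_s,\mathcal H_s,\mathcal S_s$ for the objects in this call. Agent $i$ *spikes* at $s$ if $y_s(i)=1$. The spike is *late* if $i$ has at least $k_0$ earlier spikes in the same cell. Define
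$$\tau_s(i)=\begin{cases}Q\rho_{s^-}(i)&\text{if $i$ has a late spike at $s$, }i\notin\mathcal H_s\text{ and }\rho_{s^-}(i)>0,\\0&\text{otherwise.}\end{cases}$$
Record $\tau_s$ and $\rho_s=\pi_s+\tau_s$.

4. Form the preliminary column
$$\tilde c_s=\pi_s-\rho_{s-1}+\sum_{u\in\mathcal E_s}\tau'_u.\tag{9}$$

5. Use Lemma 5, with $\mu=1/2$, to choose $\xi=2y-\mathbf 1$ orthogonal to $z_t$ and to $\operatorname{sign}(w_t)f$ for all $t<s$ and $f\in\mathcal P_t$. Put $c_s=\tilde c_s+n^{-3}\xi$. For each $t<s$, add $\eta_t\operatorname{sign}(w_t)\xi$ to $\lambda_t$, choosing the scalar $\eta_t$ so that $\langle z_t,c_s\rangle=0$. Then record $c_s$.

6. If $s<n$, report the received vector $\zeta\sum_{u\le s}\langle z_s,c_u\rangle v_u$ and the two scalar sums given by $\lambda_s$.

The vectors $\tau_s$ keep the construction bounded. They remove late negative spikes from the recursion for $\rho_s$, so that repeated spikes cannot keep multiplying an entry by $Q$.

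### C. Proof of Theorem 2

**Step 1: the entries are bounded.** We have $\rho_s(i)=\chi\rho_{s^-}(i)$, where either $\chi\in[0,1+Q\nu]$ or $\chi\in[-Q,0)$. For a nonzero entry, the second case requires a spike with $\tau_s(i)=0$. Call this a *flip*.

Follow a chain in increasing order through one cell. At most $k_0$ flips occur at spikes that are not late. A flip at a late spike turns a negative entry into a positive one, and the entry then stays nonnegative for the rest of the cell. So there are at most $k_0+1$ flips per band. Since $(1+Q\nu)^J\le2$,

$$\|\rho_s\|_\infty\le A:=2Q^{4(k_0+1)/c},\qquad0\le\tau_s\le QA\,\mathbf 1,\qquad|\tau'_s|\le Q\tau_s.\tag{10}$$

The number $A$ is polynomial in $J$. In particular, every input of Hide has entries at most $n$ in absolute value.

**Step 2: the transcript is consistent.** We show by induction over the construction that the coefficients stay in $[1,\kappa]$ and that item 5 is possible with $|\eta_t|\le n^{-6}$.

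A round $t$ belongs to the set $\mathcal B$ of at most $2J$ calls of Hide, one per level in each of items 2 and 3. By Lemma 6, these calls lower a coefficient by at most $1$ in total and raise it by at most $1/\nu=\kappa/2$. Item 5 contributes at most $n^{-5}$ in total. Starting from $3$, the coefficients therefore remain in $[1,\kappa]$.

Next, $\rho_u$ and $\tau_u$ vanish on $\operatorname{Top}_t(M_{j(u)})$ for all $t\le u<n$. For $t\in\mathcal B_u$ this follows from the definition of $\mathcal H_u$. For $t\le u^-$ it is inherited from $\rho_{u^-}$, because $j(u^-)>j(u)$.

Put $d_u=\pi_u-\rho_{u^-}$. Lemma 6 now gives the following.

| Vector | Negligible for $t$ when |
|---|---|
| $\pi_u$ | $t\in\mathcal B_u$ |
| $d_u$ | $t\le u^-$ |
| $\tau'_u$ | $u<t<u^+$ |
| $\tau'_u-\tau_u$ | $t\le u$ |

Since $\rho_u-\rho_{u^-}=d_u+\tau_u$, telescoping in (9) yields

$$\tilde c_s=d_s-\sum_{u\in\mathcal E_s}d_u+\sum_{u\in\mathcal E_s}(\tau'_u-\tau_u).\tag{11}$$

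If $t\le s^-$, every term is negligible for $t$. Any other $t<s$ lies in $\mathcal B_{u_0}$ for one $u_0\in\mathcal E_s$. Telescoping only down to $u_0$ gives
$$\tilde c_s=\pi_s-\pi_{u_0}-\sum_{u>u_0}d_u+\sum_{u\ge u_0}(\tau'_u-\tau_u)+\sum_{u<u_0}\tau'_u,$$
with all sums over $\mathcal E_s$. Again every term is negligible for $t$. There are at most $2J+2$ terms, so
$$|\langle z_t,\tilde c_s\rangle|\le n^{-9}\omega_t\qquad\text{for all }t<s.$$

The revision in item 5 respects the protected vectors. It therefore preserves $\langle z_t,\tilde c_s\rangle$, because $\tilde c_s$ is a combination of recorded vectors. After the revision,
$$\langle z_t,c_s\rangle=\langle z_t,\tilde c_s\rangle+n^{-3}\eta_t\sum_i|w_t(i)|\,\xi(i)^2 .$$
The last sum is at least $\omega_t$, since all but $n^3$ entries of $\xi$ are $\pm1$. Hence some $|\eta_t|\le n^{-6}$ makes the expression zero. If $\omega_t=0$, we take $\eta_t=0$. This completes the induction.

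Now run the protocol on the costs (8) with the final coefficients. The reported cost values are correct because $v_s\perp\theta(t)$ for $s\ge t$. The reported signals are correct because protected inner products never change and $\langle z_t,c_s\rangle=0$ for $s>t$. Thus every outcome of the random choices defines a fixed instance on which the protocol outputs $\theta(n)$.

**Step 3: spikes are rare.** Given the past, an agent spikes at step $s$ with probability at most $\nu$. Its spike indicators can therefore be coupled below independent Bernoulli$(\nu)$ variables.

For these independent variables, the number $X$ of spikes in a cell satisfies $\Pr(X\ge x)\le(2^b\nu)^x\le\nu^{x/2}$ for integers $x\ge 1$. Hence
$$\mathbb E\,e^{\max\{X-k_0,0\}}\le1+\sum_{r\ge1}e^r\nu^{(k_0+r)/2}\le1+\frac1n .$$
Let $X_i$ and $Y_i$ be the total numbers of spikes and late spikes of agent $i$. There are at most $n$ cells, so $\mathbb Ee^{Y_i}\le e$. Also $\mathbb Ee^{X_i}\le e^{2\nu n}$. By Markov's inequality and a union bound, there is an outcome in which

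$$X_i\le2\nu n+\log(4N),\qquad Y_i\le1+\log(4N)\qquad\text{for all }i.\tag{12}$$

Fix such an outcome, and recall that $\log N=O(J^2)$.

**Step 4: the gradients have norm at most one.** Put $e_0=\mathbf 1$ and $e_u=\rho_u-\rho_{u^-}\mathbf 1_{\mathcal S_u^c}$ for $1\le u<n$. By (7) and (10), $|e_u|\le QA(\nu\mathbf 1+\lfloor y_u\rfloor)$ for $u\ge1$.

If $t\in\mathcal B_u$, then $\mathcal B_t\subset\mathcal B_u$ and $j(t)\le j(u)$, so $\mathcal S_t\subset\mathcal S_u$. Unrolling the recursion along the chain of $s$ therefore gives, with $0^+=n$,
$$\rho_s(i)=\sum_{u<n:\ u\le s<u^+}e_u(i)\prod_{u<t\le s}\mathbf 1_{\mathcal S_t^c}(i).$$
As a function of $s$, the term indexed by $u$ is $e_u(i)$ times the indicator of an interval. Consequently,
$$\sum_{s=1}^n|\rho_s(i)-\rho_{s-1}(i)|\le2\sum_u|e_u(i)|\le2+2QA(\nu n+X_i).$$

By (9), $\tilde c_s=\rho_s-\rho_{s-1}-\tau_s+\sum_{u\in\mathcal E_s}\tau'_u$. The terms involving $\tau$ and $\tau'$ add at most $(1+Q)QAY_i$ to $\sum_s|\tilde c_s(i)|$. Since $\nu n\ge2$, (10) and (12) imply
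$$\sum_s|c_s(i)|\le\nu nJ^{C_1},\qquad\max_s|c_s(i)|\le J^{C_1}$$
for a constant $C_1$ that depends only on $c$. Multiplying these bounds and using (8) gives $\|a_i\|\le1$.

**Step 5: the output is suboptimal.** By (7), $\tau_u'-\tau_u\le Q\nu\tau_u$. Summing (9) over $s$ gives
$$\sum_{s=1}^n\tilde c_s(i)=-1+\sum_{u=1}^{n-1}\big(\tau'_u(i)-\tau_u(i)\big)\le-1+\nu Q^2AY_i .$$
Since $\nu\le2n^{-c}$ and $Q^2AY_i$ is bounded by a polynomial in $J$, we obtain $\sum_sc_s(i)\le-3/4$ for all $i$. Evaluating the costs at the unit vector $n^{-1/2}\sum_sv_s$ shows that
$$\alpha^*\le-\frac{3\zeta}{4\sqrt n}.$$

For $s<n$, (11) and Lemma 6(c) give $|\langle\mathbf 1,c_s\rangle|\le2n^{-3}N$. Since $\hat\theta\perp v_n$ and $\|\hat\theta\|\le1$,
$$\frac1N\sum_ig_i(\hat\theta)\ge-2\zeta n^{-2}\ge-\frac{\zeta}{4\sqrt n}.$$
The gap is at least $\zeta/(2\sqrt n)=\sqrt\kappa/(2\sqrt2\,nJ^{C_1})$. This proves the theorem with $C=C_1+1$. ∎

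### D. The Optimal Number of Rounds

**Corollary 1.** Fix $c\in(0,2]$. Consider costs satisfying Assumption 2 on the unit ball, with $G=H=1$ and $|g_i(0)|\le1$. Let $\varepsilon$ be sufficiently small, $\kappa\ge\varepsilon^{-c}$, and $N\ge\exp(C'\log^2(1/\varepsilon))$ for a suitable absolute constant $C'$. The least number of rounds in which a first-order protocol can guarantee an $\varepsilon$-solution is

$$\min\Big\{m,\ \frac{\sqrt\kappa}{\varepsilon},\ \frac1{\varepsilon^2}\Big\},$$

up to factors polynomial in $\log N$ and $\log(1/\varepsilon)$, which may depend on $c$.

*Proof.* The middle upper bound is Theorem 1.

For the other two, fix a level $\alpha\ge\alpha^*$, and let each agent with $\bar g_i(\theta)>0$ transmit its gradient and the scalar $1$. If the received scalar is zero, all costs are at most $\alpha+\varepsilon$. Otherwise, the ratio $u$ of the received signals satisfies $\|u\|\le1$ and $\langle u,\theta-\theta^*\rangle>\varepsilon$. A projected step along $-\varepsilon u$ reduces $\|\theta-\theta^*\|^2$ by at least $\varepsilon^2$, so $O(\varepsilon^{-2})$ steps suffice. Alternatively, cuts through the ordinary centroid never remove the set $\theta^*+\frac\varepsilon2(\Theta-\theta^*)$. By Lemma 2, $O(m\log(1/\varepsilon))$ such cuts suffice. In both cases, bisection on $\alpha$ completes the algorithm.

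For the lower bound, let $\Lambda$ be the displayed minimum. Put $\Phi=(\log(1/\varepsilon))^{C_2}$, with $C_2$ large in terms of $c$. If $\Lambda\le2n_0\Phi$, it suffices to note that at least one round is needed. Otherwise, let $n$ be the largest power of two not exceeding $\Lambda/\Phi$, and put $\kappa'=\min\{\kappa,n\}$. Then
$$m\ge2n,\qquad n^{c/2}\le\kappa'\le n,\qquad\sqrt{\kappa'}/n\ge\varepsilon\sqrt\Phi .$$
Theorem 2, applied with $c/2$ and $\kappa'$, gives an error larger than $\varepsilon$ for every protocol with fewer than $n$ rounds. Any surplus agents are given the constant cost $-1$ and coefficient $1$. They neither change the objective nor reveal information. ∎

## VI. CONCLUSION

Minmax learning over an unknown, arbitrarily varying channel can be carried out in $\tilde O(\sqrt\kappa/\varepsilon)$ rounds. In high dimension and for $\varepsilon^{-c}\le\kappa\le\varepsilon^{-2}$, no deterministic first-order protocol improves on this by more than logarithmic factors. In particular, any guarantee that is polynomial in $\kappa$ and polylogarithmic in $N$ must have exponent at least $1$ in $1/\varepsilon$.

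Several cases remain open. For a fixed constant $\kappa>1$, Theorem 1 and [9] place the exponent between $2/3$ and $1$. Theorem 2 does not cover randomized protocols, general encodings of the gradients, or polynomially many agents. Receiver noise and the cost of computing the centers are also outside the present analysis.
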